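\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aw}{a_{\rm w}}
\newcommand{\av}{a_{\rm v}}

\begin{document}
\title{Submatrix localization at every shape\\ via a dimension-free replica formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
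\maketitle

\begin{abstract}
A rank-$k$ matrix $UV^\top$ with independent factors is observed in Gaussian noise. The replica formula expresses the information in this observation through two simpler problems, in which each factor is observed directly. The main result of this paper is that the formula holds with an error that depends on the rank alone. If each factor is uniform on an orbit of a group of isometries, for instance any fixed matrix with its rows permuted at random, then the formula is correct up to a factor $1+\epsilon$ in the signal-to-noise ratio and an additive $O(k^2\epsilon^{-6})$ nats. The dimensions, the sparsity and the signal energy are unrestricted, and the order $k^2$ is optimal.

This accuracy allows one factor to be studied when the other cannot be recovered. For a $K_1\times K_2$ submatrix of elevated mean in an $n_1\times n_2$ Gaussian matrix, we find the sharp thresholds for weak and exact recovery of the column support alone, assuming only $K_i=o(n_i)$. This settles an open problem of Hajek, Wu and Xu. Their two sufficient conditions are not necessary, and both can miss the threshold by an unbounded factor.
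\end{abstract}

\section{Introduction}

In \emph{Gaussian biclustering} one observes
\begin{equation}\label{eq:model}
W=\mu\,\one_{C_1^*}\one_{C_2^*}^\top+Z,
\end{equation}
where $\mu>0$, the sets $C_i^*\subset[n_i]$ are independent and uniformly random of size $K_i$, and $Z$ has independent standard normal entries. The parameters are known and vary along a sequence with $K_i=o(n_i)$. We study the recovery of one cluster, say $C_2^*$, under two criteria.
\begin{itemize}
\item An estimator $\widehat C$ achieves \emph{weak recovery} if $|\widehat C\triangle C_2^*|/K_2\to0$ in probability.
\item It achieves \emph{exact recovery} if $\Prob\{\widehat C=C_2^*\}\to1$.
\end{itemize}

The thresholds for recovering \emph{both} clusters were found by Butucea, Ingster and Suslina \cite{BIS} for exact recovery and by Hajek, Wu and Xu \cite{HWX} for weak recovery. For a single cluster the relevant quantities are
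\[
a=K_2\mu^2\qquad\text{and}\qquad h=K_2\log\frac{n_2}{K_2}.
\]
The first is the signal energy in a planted row, and the second is asymptotic to the entropy of $C_2^*$. By \cite[Theorem 3]{HWX}, weak recovery of $C_2^*$ is possible when $a$ exceeds either of
\begin{equation}\label{eq:old}
2\log\frac{n_1}{K_1}+\frac{2h}{K_1}\qquad\text{and}\qquad\frac{2n_1h}{K_1^2}
\end{equation}
by a constant factor larger than one. The first value comes from maximum likelihood estimation of both clusters, and the second from thresholding column sums. Section 4.1 of \cite{HWX} asks whether these conditions have a matching converse or whether a further sufficient condition exists.

The difficulty is that $C_1^*$ may be unrecoverable, so it has to be integrated out. Its entropy and the total energy $K_1K_2\mu^2$ can both be arbitrarily larger than $h$. The replica formula \cite{LKZ,LM,Mio} performs this integration, but its known error bounds grow with the dimensions, and here an error of $o(h)$ is required.

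We show that the formula is \emph{dimension-free}: after an arbitrarily small relative change of the signal strength, its error is bounded in terms of the rank alone. We deduce that $C_2^*$ becomes weakly recoverable when the divergence between the planted columns and pure noise reaches $h$. We also determine when it becomes exactly recoverable, and evaluate both thresholds in closed form.

\paragraph{Notation}
We write $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Entropy $H(\cdot)$, mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. The letters $Z,Z'$ denote fresh standard Gaussian arrays of the appropriate shape. An undecorated $C$ is an absolute constant that may change from line to line. For a bounded random array $X$ let
\[
\cD(X)=\KL\big(\mathrm{law}(X+Z)\,\big\|\,\mathrm{law}(Z)\big)=\tfrac12\E\|X\|^2-I(X;X+Z).
\]
For a function $\psi$ on positive semidefinite matrices let $\psi^*(P)=\sup_{A\succeq0}\{\frac12\ip AP-\psi(A)\}$.

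\subsection{Main results}

Let $U\in\R^{n_1\times k}$ and $V\in\R^{n_2\times k}$ be independent bounded random matrices, with $\E[U^\top U]$ and $\E[V^\top V]$ invertible. For $t\ge0$ and $k\times k$ matrices $A\succeq0$ define
\[
F(t)=\cD(\sqrt t\,UV^\top),\qquad D_U(A)=\cD(UA^{1/2}),\qquad D_V(A)=\cD(VA^{1/2}).
\]
The function $F$ determines the mutual information of the matrix problem, and its derivative determines the minimum mean-square error for $UV^\top$. The \emph{replica formula} is
\begin{equation}\label{eq:Phi}
\Phi(t)=\sup_{P\succeq0}\inf_{A\succeq0}\Big\{D_U(A)+D_V(tP)-\tfrac12\ip AP\Big\}
=\sup_{P\succeq0}\big\{D_V(tP)-D_U^*(P)\big\}.
\end{equation}

\begin{definition}
A random matrix is \emph{homogeneous} if it has the law of $OU_0$, where $U_0$ is fixed and $O$ is Haar distributed on a compact group of orthogonal matrices.
\end{definition}

Examples include any fixed matrix with randomly permuted rows, the indicator of a random $K$-subset or of a random copy of a fixed graph, and uniform points of the hypercube or of a Stiefel manifold.

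\begin{theorem}[Dimension-free replica formula]\label{thm:main}
For all $t\ge0$ we have $F(t)\ge\Phi(t)$. If $U$ and $V$ are homogeneous, then for all $t\ge0$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
\Phi(t)\;\le\;F(t)\;\le\;\Phi\big((1+\epsilon)t\big)+\frac{Ck^2}{\epsilon^6}.
\end{equation}
\end{theorem}

Appendix~\ref{app:rank} shows that the order $k^2$ is optimal. Theorem~\ref{thm:env} gives an upper bound for priors that are not homogeneous. Since no dimension appears in \eqref{eq:main}, the bound can be iterated.

\begin{corollary}[Tensors]\label{cor:tensor}
Let $u_1,\dots,u_d$ be independent nonzero homogeneous vectors, and put
\[
\Phi_d(t)=\sup_{p_2,\dots,p_d\ge0}\Big\{D_{u_1}(tp_2\cdots p_d)-\sum_{j=2}^dD_{u_j}^*(p_j)\Big\}.
\]
Then for $\epsilon\in(0,1]$,
\[
\Phi_d(t)\le\cD(\sqrt t\,u_1\otimes\cdots\otimes u_d)\le\Phi_d\big((1+\epsilon)^{d-1}t\big)+Cd\epsilon^{-6}.
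\]
\end{corollary}

We treat the recovery of one cluster with an arbitrary homogeneous row factor. Let
\begin{equation}\label{eq:nuisance}
W=\mu\,u\,\one_{C_2^*}^\top+Z,
\end{equation}
where $u\neq0$ is a homogeneous vector independent of $C_2^*$. The dimension and the law of $u$ may vary arbitrarily along the sequence. Put
\[
h'=K_2\big(\sqrt{\log K_2}+\sqrt{\log n_2}\big)^2,
\]
and define the \emph{weak threshold} $\aw$ and the \emph{voting threshold} $\av$ as the unique solutions of
\begin{equation}\label{eq:roots}
D_u(\aw)=h,\qquad\av D_u'(\av)=h'.
\end{equation}

\begin{theorem}[Recovery of one cluster]\label{thm:one}
Consider the model \eqref{eq:nuisance} with $K_2=o(n_2)$, and let $a=K_2\mu^2$.
\begin{enumerate}
\item (Weak recovery) If $\liminf a/\aw>1$, then $C_2^*$ can be weakly recovered. If $\limsup a/\aw<1$, then every estimator with $|\widehat C|=O(K_2)$ satisfies $\E|\widehat C\cap C_2^*|=o(K_2)$.
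\item (Exact recovery) Exact recovery of $C_2^*$ is possible if $\liminf a/\max\{\aw,\av\}>1$. It is impossible if $\limsup a/\max\{\aw,\av\}<1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Thresholds for biclustering]\label{thm:explicit}
In the model \eqref{eq:model} with $K_i=o(n_i)$ for $i=1,2$,
\[
\aw=(1+o(1))\,\phi_{\rm w}(h),\qquad\av=(1+o(1))\,\phi_{\rm v}(h'),
\]
where
\[
\phi_{\rm w}(x)=\begin{cases}
2\log(n_1/K_1)+2x/K_1,& x\ge K_1,\\[2pt]
\big(\sqrt{2\log(n_1/x)}-\sqrt{2\log(K_1/x)}\big)^2,& K_1^{4/3}n_1^{-1/3}\le x<K_1,\\[2pt]
\log(1+2n_1x/K_1^2),& x<K_1^{4/3}n_1^{-1/3}.
\end{cases}
\]
In the first range $\phi_{\rm v}(x)=\max\{2\log(n_1/K_1),\,2x/K_1\}$. In the second, $\phi_{\rm v}(x)=\phi_{\rm w}(x)$. In the third, $\phi_{\rm v}(x)$ is the solution $y$ of $ye^y=2n_1x/K_1^2$.
\end{theorem}

These results are information-theoretic. The estimators use exact posterior means, and we make no claim that they can be computed in polynomial time.

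\subsection{Comparison with known recovery conditions}

By Theorem~\ref{thm:explicit}, the first value in \eqref{eq:old} is sharp exactly when $h\ge K_1(K_1/n_1)^{o(1)}$. The second is sharp exactly when $h=o(K_1^2/n_1)$. Between these ranges neither is sharp.

For example, take $n_1=n_2=n$, $K_1=n^{3/4}$ and $K_2=n^{1/2}$. The better of the two conditions requires $\mu^2>\frac{\log n}{2\sqrt n}$. The true threshold, for both weak and exact recovery of $C_2^*$, is
\[
\mu^2=(1+o(1))\,\frac{\log\log n}{\sqrt n}.
\]

The middle branch of $\phi_{\rm w}(h)$ is the sparse detection boundary of Ingster \cite{Ing} and Donoho and Jin \cite{DJ} for $n_1/h$ observations containing $K_1/h$ signals. Informally, the columns can be found once a fraction $1/h$ of the rows would suffice to verify them.

\subsection{Comparison with earlier replica formulas}

For fixed rank, fixed i.i.d.\ priors and $n_1\asymp n_2$, the formula was predicted in \cite{LKZ} and proved by Miolane \cite{Mio}, following the symmetric case \cite{LM}. Later work relaxed these assumptions in separate directions:
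\begin{itemize}
\item Generative priors are treated in \cite{ALMKZ}, and finite-rank tensors in \cite{CMX}.
\item All-or-nothing transitions for sparse symmetric models are proved in \cite{BMR,NZ}.
\item Montanari and Wu \cite{MW} allow a diverging aspect ratio with fixed priors, and identify a regime in which only one factor can be estimated.
\item Barbier, Ko and Rahman \cite{BKR} reduce the symmetric formula to a scalar one for i.i.d.\ entries and rank $o(\sqrt{\log n})$. We do not attempt such a reduction.
\end{itemize}

The closest result is the non-asymptotic bound of Reeves \cite{Ree}. For $n$ independent bounded rows at the usual signal strength, its error is $O(k^4n^{4/5})$ nats. A version for general priors is stated there in terms of the variance of the log-likelihood ratio. Reeves' model allows dependent factors and more general couplings than ours. On the other hand, the error in Theorem~\ref{thm:main} involves neither $n$ nor the size of the entries. This is what permits $h$ in Theorem~\ref{thm:one} to diverge arbitrarily slowly compared with $n_1$.

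\section{Justification of the replica formula}\label{sec:replica}

We first recall some properties of linear Gaussian channels. Let $X$ be a bounded random element of a Euclidean space, with law $\pi$. For a positive semidefinite operator $S$ let $Y_S=SX+S^{1/2}Z$, and define
\begin{gather*}
\cL_S(y)=\log\int e^{\ip xy-\frac12\ip x{Sx}}\,\pi(dx),\\
\ell(S;x)=\E\,\cL_S(Sx+S^{1/2}Z),\qquad G(S)=\E\,\ell(S;X).
\end{gather*}
The function $\cL_S$ is convex, and it is the log-density of $Y_S$ with respect to $\cN(0,S)$. Hence $G(S)=\cD(S^{1/2}X)$. Write $m_S=\E[X|Y_S]=\nabla\cL_S(Y_S)$ and $\Sigma_S=\Cov(X|Y_S)$.

\begin{itemize}
\item[(G1)] The function $G$ is twice continuously differentiable on the cone $S\succeq0$. Its first and second derivatives in a direction $\Delta$ are $\frac12\E\ip{m_S}{\Delta m_S}$ and $\frac12\E\tr(\Delta\Sigma_S\Delta\Sigma_S)$ \cite{PP,RPD}. In particular, $G$ is convex and nondecreasing, and $G(0)=0$.
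\item[(G2)] Let $Y'=S'X+S'^{1/2}Z'$. By Bayes' rule, $Y_S+Y'$ is a sufficient statistic distributed as $Y_{S+S'}$, and
\[
\cL_{S+S'}(Y_S+Y')=\cL_S(Y_S)+\cL^{\rm post}_{S'}(Y').
\]
The superscript means that $\pi$ is replaced by the posterior given $Y_S$. By Jensen's inequality, $\E\ip{m_S}{\Delta m_S}$ is therefore nondecreasing in $S$ for each $\Delta\succeq0$.
\end{itemize}

When $X=U$ and $S$ is right multiplication by $A$, we write $\ell_U(A;\cdot)$ for $\ell(S;\cdot)$. If $U$ is homogeneous, then the prior and the noise are invariant under a group that acts transitively on the support. In that case $\ell_U(A;U)=D_U(A)$. The upper bound in Theorem~\ref{thm:main} is thus the case $b=0$ of the following result.

\begin{theorem}\label{thm:env}
Let $\psi_1,\psi_2$ be continuous, convex and nondecreasing functions on the $k\times k$ positive semidefinite matrices, with $\psi_i(0)=0$, and let $b\ge0$. Suppose that almost surely, for all $A\succeq0$,
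\[
\ell_U(A;U)\le\psi_1(A)+b,\qquad\ell_V(A;V)\le\psi_2(A)+b.
\]
Put $\Psi(t)=\sup_{P\succeq0}\{\psi_2(tP)-\psi_1^*(P)\}$. Then for $t\ge0$ and $\epsilon\in(0,1]$,
\[
F(t)\le\Psi\big((1+\epsilon)t\big)+C(k^2+b)\epsilon^{-6}.
\]
\end{theorem}

The function $\Psi$ is nonnegative and nondecreasing. Each $\psi_i$ has bounded sublevel sets. Indeed, $\psi_1\ge D_U-b$, and $D_U$ is convex and vanishes only at $0$; the same holds for $V$.

The key lemma concerns the tangent inequality for $G$. For a fixed $R\succeq0$, convexity gives
\[
G(S)\le\ip S{\nabla G(S)}+G(R)-\tfrac12\E\ip{m_S}{Rm_S}.
\]
We show that $R$ may be chosen \emph{after seeing the data}, at a cost proportional to the entropy of the choice.

\begin{lemma}[Adaptive tangent inequality]\label{lmm:tangent}
Fix $S\succeq0$ and put $\gamma(\lambda)=G(\lambda S)$. Let $T$ be a function of $Y_S$ that takes finitely many values, with $H(T)\le\kappa$ for some $\kappa>0$. Let an operator $R_\tau\succeq0$ be given for each value $\tau$. Then for $0<\beta\le\alpha\le\frac1{10}$,
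\[
G(S)\le\Big(1+\frac\beta\alpha\Big)\gamma'(1+3\alpha)
+\E\Big[\ell(R_T;X)-\frac{\ip{m_S}{R_Tm_S}}{2(1+\beta)}\Big]+\frac{9\kappa}{\alpha\beta}.
\]
\end{lemma}

\begin{proof}
Let $S_T=S+\alpha R_T$ and $s\in[1,1+\beta]$. After observing $Y_S$, take a second observation $Y'$ with parameter $sS_T-S\succeq0$ and noise $Z'$. By (G2),
\[
\xi(s):=\E\,\cL_{sS_T}(Y_S+Y')=G(S)+\E\,G^{\rm post}(sS_T-S).
\]
Apply (G1) to the posterior. It shows that $\xi$ is nondecreasing and continuously differentiable. With $m=\nabla\cL_{sS_T}(Y_S+Y')$, it also gives
\begin{equation}\label{eq:xi}
2s\,\xi'(s)=\E\ip m{sS_Tm},\qquad\xi(1)\ge G(S)+\frac\alpha2\,\E\ip{m_S}{R_Tm_S}.
\end{equation}

We first remove the dependence between $T$ and the noise $\zeta=(Z,Z')$. For fixed $x$ and $\tau$, the function
\[
f_{x,\tau}(z,z')=\cL_{sS_\tau}\big(sS_\tau x+S^{1/2}z+(sS_\tau-S)^{1/2}z'\big)
\]
is convex, and its mean under the standard Gaussian law is $\ell(sS_\tau;x)$. Moreover,
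\[
\xi(s)=\E f_{X,T}(\zeta),\qquad\|\nabla f_{X,T}(\zeta)\|^2=\ip m{sS_Tm}.
\]
The conditional law of $\zeta$ given $(X,T)$ has average relative entropy $I(\zeta;T|X)\le\kappa$ from the standard Gaussian law. Talagrand's inequality \cite{Tal} states that any law $\nu$ can be coupled with $\cN(0,I)$ at mean squared distance at most $2\KL(\nu\|\cN(0,I))$. Hence there is a standard Gaussian $\tilde\zeta$, independent of $(X,T)$, with $\E\|\zeta-\tilde\zeta\|^2\le2\kappa$. Convexity and the Cauchy--Schwarz inequality give
\[
\xi(s)-\E\,\ell(sS_T;X)\le\E\ip{\nabla f_{X,T}(\zeta)}{\zeta-\tilde\zeta}\le2\sqrt{\kappa s\,\xi'(s)}.
\]
Let $\bar\ell$ be the maximum of $\E\,\ell(sS_T;X)$ over $s\in[1,1+\beta]$, and let $y=\xi-\bar\ell$. If $y(1)>0$, then $y>0$ and $y^2\le8\kappa y'$ on the whole interval. Integrating $(-1/y)'\ge1/(8\kappa)$ gives $y(1)\le8\kappa/\beta$. So in all cases
\begin{equation}\label{eq:noise}
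\xi(1)\le\bar\ell+8\kappa/\beta.
\end{equation}

We next handle the dependence between $T$ and $X$. Let $s$ attain $\bar\ell$, and put $c=s\alpha$ and $\lambda=s/(1-c)$. Then $1\le\lambda\le1+3\alpha$ and
\[
sS_\tau=(1-c)\lambda S+cR_\tau.
\]
Let $\pi_\tau$ be the law of $X$ given $T=\tau$, and let $G_\tau$ be the function $G$ for this prior. For any $S'$, the difference $G_\tau(S')-\int\ell(S';x)\,\pi_\tau(dx)$ is the relative entropy between the laws of $Y_{S'}$ under $\pi_\tau$ and under $\pi$. It therefore lies between $0$ and $\KL(\pi_\tau\|\pi)$. Since $G_\tau$ is convex,
\[
\int\ell(sS_\tau;x)\,\pi_\tau(dx)\le\int\big[(1-c)\,\ell(\lambda S;x)+c\,\ell(R_\tau;x)\big]\,\pi_\tau(dx)+\KL(\pi_\tau\|\pi).
\]
Average over $\tau$. Using $I(X;T)\le\kappa$ and $\gamma(\lambda)\le\gamma(1)+(\lambda-1)\gamma'(\lambda)$, we get
\[
\bar\ell\le(1-c)G(S)+(\beta+c)\,\gamma'(1+3\alpha)+c\,\E\,\ell(R_T;X)+\kappa.
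\]
Combine this with \eqref{eq:xi} and \eqref{eq:noise}, and divide by $c\in[\alpha,(1+\beta)\alpha]$.
\end{proof}

The next lemma shows that a nearly optimal choice can be described with about $k^2$ nats, whatever the scale of $\psi$.

\begin{lemma}\label{lmm:net}
Let $\psi$ be $\psi_1$ or $\psi_2$, let $\rho>0$, and let $\delta\in(0,\frac12]$. There is a set $\mathcal A(\psi,\rho)$ of at most $(1+\delta^{-2})^{k^2}$ positive semidefinite matrices such that for every $P\succeq0$,
\[
\max_{A\in\mathcal A(\psi,\rho)}\big\{\tfrac12\ip AP-\psi(A)\big\}\ge\min\Big\{\rho,\ \psi^*\Big(\frac P{1+\delta}\Big)\Big\}-5\delta\rho.
\]
\end{lemma}

\begin{proof}
Put $r=\rho/\delta$ and $\eta=\delta^2$. The set $\cK=\{A\succeq0:\psi(A)\le r\}$ is a convex body of dimension at most $k^2$. Choose a maximal set $\mathcal A_0\subset\cK$ for which the translates $A+\eta\cK$, $A\in\mathcal A_0$, are disjoint. They lie in $(1+\eta)\cK$, so comparing volumes gives $|\mathcal A_0|\le(1+1/\eta)^{k^2}$. Let $\mathcal A(\psi,\rho)=\mathcal A_0/(1+\eta)$.

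Let $\nu\ge0$ be the maximum of $\frac12\ip\cdot P-\psi$ on $\cK$, attained at $A$. Then $0\le\frac12\ip\cdot P\le r+\nu$ on $\cK$. By maximality, $A'+\eta A_2=A+\eta A_1$ for some $A'\in\mathcal A_0$ and $A_1,A_2\in\cK$. The matrix $A''=A'/(1+\eta)$ satisfies $A''\preceq(A+\eta A_1)/(1+\eta)$. Hence
\[
\psi(A'')\le\psi(A)+\eta r,\qquad\tfrac12\ip{A''}P\ge\tfrac12\ip AP-2\eta(r+\nu).
\]
The objective at $A''$ is therefore at least $(1-2\eta)\nu-3\eta r\ge\min\{\rho,\nu\}-5\delta\rho$.

It remains to show that $\psi^*(P/(1+\delta))\le\nu$ when $\nu<\rho$. Matrices in $\cK$ contribute at most $\nu$ to this supremum. Any other matrix has the form $sB$ with $s>1$ and $\psi(B)=r$. Then $\psi(sB)\ge sr$ and $\frac12\ip{sB}P\le s(r+\nu)\le(1+\delta)sr$, so it contributes at most $0$.
\end{proof}

\begin{lemma}\label{lmm:additive}
Under the assumptions of Theorem~\ref{thm:env}, let $\kappa_0=k^2+b$. For all $t>0$ and $\delta\in(0,\frac1{20}]$,
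\[
F(t)\le\Psi\big((1+3\delta)t\big)+C\delta\,tF'(t)+C\kappa_0\delta^{-6}.
\]
\end{lemma}

\begin{proof}
Let $E=tF'(t)+\kappa_0$. Since $F(t)\le E$, we may assume that $\Psi(t)\le E$ and $E\ge\kappa_0\delta^{-6}$.

Take $X=(UV^\top,U,V)$. Let $S(t',A,B)$ be the operator that multiplies the three components on the right by $t'$, $A$ and $B$. Write $G(t',A,B)$ for the corresponding value of $G$. Then
\[
G(t',0,0)=F(t'),\qquad G(0,A,B)=D_U(A)+D_V(B).
\]

\emph{Step 1: a scale for side information.} Let $A_0\succ0$ maximize the determinant on $\{\psi_1\le E\}$. The optimality condition says that $\ip{A_0^{-1}}A\le k$ on this set. Put $P_0=(2E/k)A_0^{-1}$. Then $\frac12\ip A{P_0}\le E$ on the set. Scaling as in the last proof shows that $\frac12\ip A{P_0}\le\psi_1(A)$ outside it. Thus $\psi_1^*(P_0)\le E$, and so $\psi_2(tP_0)\le\Psi(t)+E\le2E$. By convexity,
\begin{equation}\label{eq:gauge}
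B_0=\frac{tE}{k}A_0^{-1}\qquad\text{satisfies}\qquad\psi_2(B_0)\le E.
\end{equation}
Define $g(s,x)=G(st,xA_0,xB_0)$. This function is convex, with $g(0,0)=0$, $g(1,0)\le E$ and $g(0,1)\le2E+2b\le4E$. Hence $g\le4E$ whenever $s,x\ge0$ and $s+x\le1$.

\emph{Step 2: a good point.} For $s\le1-2\delta$ and $x\le\delta$,
\begin{equation}\label{eq:gx}
\partial_xg(s,x)\le g(s,x+\delta)/\delta\le4E/\delta.
\end{equation}
Consequently, for $s\le1-3\delta$ and $x\le2\delta^2$,
\begin{equation}\label{eq:gs}
\partial_sg(s,x)\le\frac{g(s+\delta,0)+8\delta E-g(s,0)}\delta\le9E.
\end{equation}
Let $\lambda=1+3\delta^2$, and let $(s,x)$ be uniform on $[1-5\delta,1-4\delta]\times[0,\delta^2]$. The laws of $(s,x)$ and $(\lambda s,\lambda x)$ are within $C\delta$ in total variation, and \eqref{eq:gs} holds on both supports. So $\partial_sg(\lambda s,\lambda x)-\partial_sg(s,x)$ has mean at most $C\delta E$. It is nonnegative by (G2). By \eqref{eq:gx}, the nonnegative quantity $\partial_x^2g(s,x)$ has mean at most $4E/\delta^3$. Markov's inequality gives a point $(s,x)$ of the rectangle with
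\begin{equation}\label{eq:good}
\partial_sg(\lambda s,\lambda x)\le\partial_sg(s,x)+C\delta E,\qquad\partial_x^2g(s,x)\le12E/\delta^3.
\end{equation}
Fix this point and let $S=S(st,xA_0,xB_0)$.

\emph{Step 3: the posterior mean factorizes.} Define
\begin{gather*}
M_1=\E[U|Y_S],\qquad M_2=\E[V|Y_S],\qquad\Gamma=\E[UV^\top|Y_S]-M_1M_2^\top,\\
P=M_1^\top M_1,\qquad Q=M_2^\top M_2,\qquad w=\tfrac t2\|M_1M_2^\top\|^2=\tfrac t2\ip PQ.
\end{gather*}
Let $\tilde U=UA_0^{1/2}$ and $\tilde V=VB_0^{1/2}$. By \eqref{eq:gauge}, $\tilde U\tilde V^\top=\sqrt{tE/k}\,UV^\top$. By (G1), $\partial_x^2g$ is half the expected squared norm of the posterior covariance of $(\tilde U,\tilde V)$. The cross-covariance of $\tilde U$ and $\tilde V$ occurs twice in that matrix. The Cauchy--Schwarz inequality and \eqref{eq:good} therefore give
\[
t\,\E\|\Gamma\|^2=\frac kE\,\E\sum_{i,j}\Big(\sum_{l=1}^k\Cov(\tilde U_{il},\tilde V_{jl}\,|\,Y_S)\Big)^2
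\le\frac{k^2}E\,\partial_x^2g(s,x)\le\frac{12k^2}{\delta^3}\le12\delta^3E.
\]
Also $\partial_sg(s,x)=\frac t2\E\|M_1M_2^\top+\Gamma\|^2$. With \eqref{eq:gs} and the triangle inequality in $L^2$, this yields
\[
\E w\le CE,\qquad\partial_sg(s,x)\le\E w+C\delta E.
\]
In the notation of Lemma~\ref{lmm:tangent}, $\gamma'(\lambda)=s\,\partial_sg(\lambda s,\lambda x)+x\,\partial_xg(\lambda s,\lambda x)$. So \eqref{eq:gx} and \eqref{eq:good} imply
\begin{equation}\label{eq:radial}
(1+\delta)\,\gamma'(\lambda)\le\E w+C\delta E.
\end{equation}

\emph{Step 4: the adaptive choice.} Put $\alpha=\delta^2$ and $\beta=\delta^3$. Let $j\ge0$ be the least integer for which $\rho=2^jE$ is at least $w$. Let $A\in\mathcal A(\psi_1,\rho)$ and $B\in\mathcal A(\psi_2,\rho)$ attain the maxima in Lemma~\ref{lmm:net} for $P/(1+\beta)$ and $Q/(1+\beta)$, respectively.

The triple $T=(j,A,B)$ is a function of $Y_S$. It takes finitely many values because $w$ is bounded. Since $\rho\le E+2w$, we have $\E\rho\le CE$ and $\E j\le C$. Comparison with a geometric law gives $H(j)\le(1+\E j)\log2$. Hence $H(T)\le Ck^2\log(1/\delta)$.

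Take $R_T=S(0,A,B)$. Then $\ip{m_S}{R_Tm_S}=\ip AP+\ip BQ$. Since $U$ and $V$ are independent,
\[
\ell(R_T;X)=\ell_U(A;U)+\ell_V(B;V)\le\psi_1(A)+\psi_2(B)+2b.
\]
Let $q=(1+\beta)(1+\delta)$. Lemmas~\ref{lmm:tangent} and~\ref{lmm:net}, together with \eqref{eq:radial}, give
\[
g(s,x)\le\E\Big[w-\min\{\rho,\psi_1^*(P/q)\}-\min\{\rho,\psi_2^*(Q/q)\}\Big]+C\delta E+C\kappa_0\delta^{-6}.
\]
If either minimum equals $\rho$, the bracket is at most $0$. Otherwise it is at most $\Psi(q^2t)$, because
\[
w-\psi_2^*(Q/q)=\tfrac12\ip{qtP}{Q/q}-\psi_2^*(Q/q)\le\psi_2\big(q^2t\cdot P/q\big).
\]
Finally, $q^2\le1+3\delta$ and $F(t)\le g(s,0)+5\delta E\le g(s,x)+5\delta E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $C_0\ge1$ be a valid constant in Lemma~\ref{lmm:additive}. Fix $t_0>0$, and for $t\in[t_0,(1+\epsilon/3)t_0]$ let $y(t)=F(t)-\Psi((1+\epsilon)t_0)$. We may assume $y(t_0)>0$. Then
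\[
\delta(t)=\big(2C_0\kappa_0/y(t)\big)^{1/6}
\]
is positive and nonincreasing.

Suppose that $\delta(t_0)\le\epsilon/(100C_0)$. Then $(1+3\delta(t))t\le(1+\epsilon)t_0$ on the interval. Lemma~\ref{lmm:additive} gives $y\le C_0\delta\,ty'+y/2$, and hence
\[
t\,\delta'(t)=-\frac{\delta\,ty'}{6y}\le-\frac1{12C_0}.
\]
So $\delta$ decreases by at least $\log(1+\epsilon/3)/(12C_0)\ge\epsilon/(48C_0)$ over the interval. This contradicts its positivity. Therefore $\delta(t_0)>\epsilon/(100C_0)$, which means that $y(t_0)\le C\kappa_0\epsilon^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. Fix $P\succeq0$ with $D_U^*(P)<\infty$, and fix $\eta>0$. The function $\frac12\ip A{P-\eta I}-D_U(A)$ is at most $D_U^*(P)-\frac\eta2\tr A$, so it has a maximizer $A\succeq0$. The matrix $\bar P=2\nabla D_U(A)$ satisfies the optimality conditions
\[
\bar P\succeq P-\eta I,\qquad\ip A{\bar P}=\ip A{P-\eta I}.
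\]
Let $\bar Q=2\nabla D_V(tP)$. Then $\bar Q\succeq0$ and $\tr\bar Q\le\E\|V\|^2$.

At the parameter $(0,A,tP)$ the two factors are observed in independent experiments. The derivative of $G$ in its first argument there is thus $\frac12\E\|M_1M_2^\top\|^2=\frac12\ip{\bar P}{\bar Q}$. The tangent plane at this point gives
\begin{align*}
F(t)&\ge D_U(A)+D_V(tP)-\tfrac12\ip A{\bar P}+\tfrac t2\ip{\bar P-P}{\bar Q}\\
&\ge D_V(tP)-D_U^*(P)-\tfrac{t\eta}2\,\E\|V\|^2.
\end{align*}
Let $\eta\to0$ and take the supremum over $P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
A tensor product of independent homogeneous vectors is homogeneous. Apply Theorem~\ref{thm:main} with $U=u_d$ and $V=u_1\otimes\cdots\otimes u_{d-1}$, and use induction in the second form of \eqref{eq:Phi}.
\end{proof}

\begin{remark}
Joint convexity in the signal-to-noise parameters is also the basis of the proof by Chen, Mourrat and Xia \cite{CMX}, and our lower bound is a direct use of it. Adding weak side information to decorrelate the posterior is standard \cite{LM,Ree}. Conditioning on a quantized gradient and then applying a transport inequality resembles Austin's treatment of low-complexity Gibbs measures \cite{Aus}.

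Two features remove the dimension here. Lemma~\ref{lmm:tangent} makes it unnecessary to prove that the overlaps $P$ and $Q$ concentrate. Step 1 takes the scale of the side information from the divergences themselves, and not from norms of $U$ and $V$.
\end{remark}

\section{Proofs of the recovery thresholds}

This section proves Theorem~\ref{thm:one}. We abbreviate
\[
N=n_2,\quad K=K_2,\quad C^*=C_2^*,\quad v=\one_{C^*}/\sqrt K,\quad D=D_u,\quad p=2D'.
\]
Let $m_t$, $\Sigma_t$ and $\cL_t$ be the posterior mean, the posterior covariance and the realized log-likelihood ratio for the observation $Y_t=tu+\sqrt tZ$. By (G1), $p(t)=\E\|m_t\|^2$ and $p'(t)=\E\|\Sigma_t\|^2$. Any $j$ columns known to be planted amount to this channel with $t=j\mu^2$.

The signal strength can always be lowered by rescaling $W$ and adding noise. We pass to subsequences when convenient. We also use the fact that a log-likelihood ratio $R$, evaluated under the law in its numerator, satisfies $\E e^{-R}\le1$. It follows that
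\begin{equation}\label{eq:absR}
\E|R|\le\E R+2.
\end{equation}

The first lemma reads off the overlap from increments of $\cL_t$, an idea of Reeves \cite{Ree}.

\begin{lemma}\label{lmm:overlap}
Fix $\epsilon>0$. Let $t_1>0$ be any sequence, let $E\to\infty$, and let $\log t$ be uniform on $[\log t_1,\log((1+\epsilon)t_1)]$. Then
\[
t\|m_t\|^2=tp(t)+o_P\big(tp(t)+E\big),\qquad t\|\Sigma_t\|=o_P\big(tp(t)+E\big).
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=t_1p(t)+E$ and $\omega=\chi^{-1/8}$. The function $\omega$ is positive, nonincreasing and at most $E^{-1/8}$. Call $t$ \emph{regular} if $\omega(t)-\omega(te^\delta)\le\delta$ for all $\delta>0$. By the rising sun lemma, the irregular values of $\log t$ have Lebesgue measure at most $E^{-1/8}$. So it suffices to treat a sequence of regular $t$.

Regularity gives $t|\omega'(t)|\le1$, that is, $tt_1p'(t)\le8\chi^{9/8}=o(\chi^2)$. This proves the claim about $\Sigma_t$.

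Now put $\delta=\omega(t)^2$, $t'=te^\delta$ and $\Delta=t'-t\asymp\delta t$. Regularity gives $\chi(t')=(1+o(1))\chi(t)$. Thus $D(t')-D(t)=\Delta p(t)/2+o(\delta\chi)$. By homogeneity, the law of $\cL_t$ given $u$ does not depend on $u$. The Gaussian Poincar\'e inequality then gives $\operatorname{var}(\cL_t)\le tp(t)$, and likewise at $t'$. Since $\sqrt\chi=o(\delta\chi)$,
\[
\cL_{t'}-\cL_t=\Delta p(t)/2+o_P(\delta\chi).
\]

On the other hand, write $Y_{t'}=Y_t+Y'$ with $Y'=\Delta u+\sqrt\Delta Z'$. By (G2),
\[
R=\cL_{t'}-\cL_t-\ip{m_t}{Y'}+\Delta\|m_t\|^2/2
\]
is the log-likelihood ratio of the law of $Y'$ given $Y_t$ against $\cN(\Delta m_t,\Delta I)$. Its mean is $D(t')-D(t)-\Delta p(t)/2$. So $R=o_P(\delta\chi)$ by \eqref{eq:absR}.

Given $Y_t$, the variable $\ip{m_t}{Y'}$ has mean $\Delta\|m_t\|^2$. Its conditional variance is at most $\|m_t\|^2(\Delta^2\|\Sigma_t\|+\Delta)=o_P(\delta^2\chi^2)$. Hence
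\[
\cL_{t'}-\cL_t=\Delta\|m_t\|^2/2+o_P(\delta\chi).
\]
Comparing the two expansions proves the lemma.
\end{proof}

Theorem~\ref{thm:main} enters through the next lemma. We use the estimate
\begin{equation}\label{eq:Dv}
D_v(2h)=o(h),
\end{equation}
which is proved independently in Lemma~\ref{lmm:sparse}(c). Let $F(t)=\cD(\sqrt t\,uv^\top)$.

\begin{lemma}\label{lmm:entropy}
For each fixed $\epsilon>0$ we have $F(\aw/(1+\epsilon))=o(h)$. If $t\ge(1+\epsilon)\aw$, then
\[
H\big(C^*\,\big|\,\sqrt t\,uv^\top+Z\big)=o(D(t)).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:main} with $U=v$ and $V=u$, so that $\Phi(t)=\sup_{q\ge0}\{D(tq)-D_v^*(q)\}$. Since $D_v(x)\le x/2$, we have $D_v^*(q)=\infty$ for $q>1$. For $q\le1$ we have $D(\aw q)\le qh$ and $D_v^*(q)\ge qh-D_v(2h)$. Thus $\Phi(\aw)=o(h)$. As $h\to\infty$, the first claim follows.

For the second claim, note that $H(C^*)=(1+o(1))h$. This settles the case $D(t)/h\to\infty$. So assume $D(t)\le Mh$ for a constant $M$. Then $\aw D'(\aw)\le Mh/\epsilon$. At any strength $s$, the mutual information between $C^*$ and the data is $D(s)-F(s)$. At $s=\aw/(1+\eta)$ this is at least $h-\eta Mh/\epsilon-o(h)$. The information is nondecreasing in $s$, and $\eta>0$ is arbitrary. Hence the conditional entropy at $t$ is $o(h)$.
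\end{proof}

For voting we need an estimator that tolerates the removal of some columns. It also provides a direction correlated with $u$.

\begin{lemma}\label{lmm:estimate}
Fix $\epsilon>0$ and $\delta\in[0,1)$. Let $J\subset[N]$ be a fixed set of size $(1-\delta+o(1))N$, and assume that $J=[N]$ or $K\to\infty$. Suppose that $a_1\ge\aw$ and $(1-\delta)K\mu^2\ge(1+\epsilon)^3a_1$. Then the columns in $J$ yield randomized unit vectors $\hat u,\hat v$ with
\[
\|\hat v-v_J\|=o_P(1),\qquad\ip{\hat u}u\ge(1-o_P(1))\sqrt{p(a_1)},
\]
where $v_J$ is the normalized indicator of $C^*\cap J$.
\end{lemma}

\begin{proof}
Let $K'=|C^*\cap J|=(1-\delta+o_P(1))K$. Put
\[
s_1=\frac{(1+\epsilon)^2a_1}{(1-\delta)K},\qquad E=D\big((1+\epsilon)a_1\big)\ge h.
\]
For $s\le(1+\epsilon)s_1$, the columns in $J$ can be degraded to $W_s=\sqrt s\,u\one_{C^*\cap J}^\top+Z$.

Given $K'$, the set $C^*\cap J$ is uniform. Its weak threshold is at most $\aw$, because $K'\log(|J|/K')\le h$. With high probability $s_1K'\ge(1+\epsilon)a_1$, and then Lemma~\ref{lmm:entropy} bounds the conditional entropy by $o(E)$. This bound is uniform in such $K'$, since the lemma holds along every sequence. For the other values of $K'$ the entropy is $O(h)$. Finally, $H(K')\le\log(K+1)=o(h)$. Therefore
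\[
H(C^*\cap J\,|\,W_{s_1})=o(E).
\]

Let $m=\E[u|C^*\cap J,W_s]$ and $M=\E[u\one_{C^*\cap J}^\top|W_s]$. By (G1) and the tower property,
\[
\frac d{ds}I(C^*\cap J;W_s)=\tfrac12\E\|m\one_{C^*\cap J}^\top\|^2-\tfrac12\E\|M\|^2=\tfrac12\E\|m\one_{C^*\cap J}^\top-M\|^2.
\]
The integral of this derivative over $s\ge s_1$ is $o(E)$. Draw $\log s$ uniformly from $[\log s_1,\log((1+\epsilon)s_1)]$ and put $t=sK'$. With high probability $tp(t)\ge2D(t)\ge2E$. Hence
\[
\big\|mv_J^\top-M/\sqrt{K'}\big\|^2=o_P(p(t)).
\]
Given $C^*\cap J$, the data amount to the channel $Y_t$. So Lemma~\ref{lmm:overlap} gives $\|m\|^2=(1+o_P(1))p(t)$ and $\|\Sigma_t\|=o_P(p(t))$.

It follows that the leading singular vectors of $M$ satisfy $(\hat u,\hat v)=\pm(m/\|m\|,v_J)+o_P(1)$. Choose their common sign so that the positive part of $\hat v$ has norm at least that of its negative part. Since $v_J$ is nonnegative, the sign is then $+$ with high probability. Given $(s,C^*\cap J,W_s)$, the variable $\ip{\hat u}u$ has mean $\ip{\hat u}m=(1+o_P(1))\sqrt{p(t)}$ and variance at most $\|\Sigma_t\|$. As $p(t)\ge p(a_1)$ with high probability, the lemma follows.
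\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(Weak recovery, sufficiency) Apply Lemma~\ref{lmm:estimate} with $J=[N]$ and $a_1=\aw$. Let $\widehat C$ index the $K$ largest entries of $\hat v$. Pair each $i\in C^*\setminus\widehat C$ with a different $j\in\widehat C\setminus C^*$. Since $\hat v_j\ge\hat v_i$, each pair contributes at least $1/(2K)$ to $\|\hat v-v\|^2$. Hence $|\widehat C\triangle C^*|=o_P(K)$.

(Weak recovery, converse) Suppose $a\le\aw/(1+\epsilon)^2$, and let $c=\epsilon/(1+\epsilon)$. Let $G(t,x)=\cD\big((\sqrt t\,uv^\top,\sqrt x\,v)\big)$. By (G1), Lemma~\ref{lmm:entropy} and \eqref{eq:Dv},
\[
ch\,\E\big\|\E[v|W]\big\|^2\le G(a,2ch)\le(1-c)F\Big(\frac{\aw}{1+\epsilon}\Big)+cD_v(2h)=o(h).
\]
So for $|\widehat C|=O(K)$ we get $\E|\widehat C\cap C^*|=\sqrt K\,\E\ip{\one_{\widehat C}}{\E[v|W]}=o(K)$.

(Exact recovery, bounded $K$) Here weak and exact recovery coincide. Moreover $h'=(1+o(1))h$ and $\aw D'(\aw)\ge h$, so $\av\le(1+o(1))\aw$. The claim therefore follows from the first part. From now on we assume $K\to\infty$, and we put
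\[
\sigma=h'/K=\big(\sqrt{\log K}+\sqrt{\log N}\big)^2\asymp\log N.
\]

(Exact recovery, sufficiency) We use voting with successive withholding, as in \cite{HWXinfo,HWX}. Let $a_1=\max\{\aw,\av\}$. Choose $\epsilon,\delta>0$ such that $1/\delta$ is an integer and $(1-\delta)a\ge(1+\epsilon)^3a_1$. Split $[N]$ into $1/\delta$ nearly equal blocks. For each block, compute $\hat u$ from the other columns by Lemma~\ref{lmm:estimate}. Give each column $W_j$ of the block the vote
\[
\ip{\hat u}{W_j}=\mu\ip{\hat u}u\,\one_{\{j\in C^*\}}+\ip{\hat u}{Z_j}.
\]
The last term is standard normal and independent of $C^*$. By a union bound, with high probability it is below $\sqrt{2\log N}$ for all $j\notin C^*$ and above $-\sqrt{2\log K}$ for all $j\in C^*$. Also,
\[
\mu^2p(a_1)\ge(1+\epsilon)^3\av p(\av)/K=2(1+\epsilon)^3\sigma.
\]
So with high probability $\mu\ip{\hat u}u>\sqrt{2\log K}+\sqrt{2\log N}$ in every block. The $K$ largest votes then identify $C^*$.

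(Exact recovery, converse) By the converse for weak recovery, we may assume $a\le t_1:=\av/(1+\epsilon)^3$. Reveal a uniformly random subset $C_0^*\subset C^*$ of size $K_0=K-\lceil K/\log K\rceil$. Raise $\mu^2$ to $t/K_0$, where $t\in[t_1,(1+\epsilon)t_1]$ will be chosen. Both changes can only help the estimator. Let $m=m_t$ be the posterior mean of $u$ given the columns in $C_0^*$.

On this range of $t$ we have $tp(t)\le2h'/(1+\epsilon)^2$ and, eventually, $(K+1)\mu^2\le\av$. Suppose that $\log t$ is uniform. Since $p$ is monotone and $(K+1)/K_0\to1$, the mean of $p((K+1)\mu^2)-p(t)$ is $o(p(\av))$. Together with Lemma~\ref{lmm:overlap} for $E=h'$, this shows that we can fix $t$ so that
\begin{equation}\label{eq:three}
\begin{gathered}
\Prob\Big\{\mu^2\|m\|^2\le\frac{2\sigma}{1+\epsilon}\Big\}\to1,\qquad\mu^2\|\Sigma_t\|=o_P(\sigma),\\
\mu^2\big[p((K+1)\mu^2)-p(t)\big]=o(\sigma).
\end{gathered}
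\end{equation}

Let $c=\sqrt{(\log N)/\sigma}$, so that $c^2\sigma=\log N$ and $(1-c)^2\sigma=\log K$. Put $d=(1-c)\mu m$. Let $\Prob_0$ be the law of $(C_0^*,C^*,W)$, and define two modifications of it.
\begin{itemize}
\item Under $\Prob_1$, subtract $d$ from a uniformly chosen column $j\in C^*\setminus C_0^*$.
\item Under $\Prob_2$, also add $\mu u-d$ to a uniformly chosen column $j'\notin C^*$.
\end{itemize}
Under $\Prob_2$ the columns $j$ and $j'$ have the same mean. Exchanging their membership in $C^*$ preserves the law, so every estimator fails with probability at least $1/2$. It remains to show that $\Prob_2$ is within $o(1)$ of $\Prob_0$ in total variation.

We use the following fact. Take $r$ independent samples from $\nu$, and replace a uniformly chosen one by a sample from $\nu'$. If $f=d\nu'/d\nu$, then for any $B>0$ the joint law changes in total variation by at most
\begin{equation}\label{eq:plant}
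\nu'\{f>B\}+\sqrt{B/r}.
\end{equation}
Indeed, the likelihood ratio is the sample average of $f$. The part from $f\one_{\{f\le B\}}$ has variance at most $B/r$, and the rest has mean $\nu'\{f>B\}$.

To compare $\Prob_0$ with $\Prob_1$, condition on $u$, both sets, and the columns in $C_0^*$. Apply \eqref{eq:plant} with $\nu=\cN(\mu u,I)$, $\nu'=\cN(\mu u-d,I)$ and $r=K-K_0=K^{1-o(1)}$. Under $\nu'$ we have $\log f\sim\cN(\|d\|^2/2,\|d\|^2)$. By \eqref{eq:three}, $\|d\|^2/2\le(\log K)/(1+\epsilon)$ with high probability. Taking $B=K^{1/(1+\epsilon/2)}$ shows that the distance is $o(1)$.

To compare $\Prob_1$ with $\Prob_2$, condition on both sets, on $j$, and on the unmodified columns in $C^*$, but not on $u$. Now $\nu=\cN(0,I)$ and $r=N-K$. The law $\nu'$ is the conditional law of $c\mu m+\xi$, where $\xi=\mu(u-m)+Z$. Let $R$ be the conditional log-likelihood ratio of $\xi$ against $\cN(0,I)$. Under $\nu'$,
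\[
\log f=R+c\mu\ip m\xi+c^2\mu^2\|m\|^2/2.
\]
As in the proof of Lemma~\ref{lmm:overlap},
\[
\E R=D((K+1)\mu^2)-D(K\mu^2)-\mu^2p(t)/2.
\]
This is $o(\sigma)$ by \eqref{eq:three}, so $R=o_P(\sigma)$ by \eqref{eq:absR}. Given only the columns in $C_0^*$, the variable $\mu\ip m\xi$ is centered, with variance at most $\mu^2\|m\|^2(\mu^2\|\Sigma_t\|+1)=o_P(\sigma^2)$. Therefore
\[
\log f\le\frac{\log N}{1+\epsilon}+o_P(\log N).
\]
Taking $B=N^{1/(1+\epsilon/2)}$ in \eqref{eq:plant} and averaging over the conditioning completes the proof.
\end{proof}

\section{The Gaussian biclustering problem}

It remains to solve \eqref{eq:roots} for a sparse indicator. In this section $u$ is the indicator of a uniform $K$-subset of $[n]$, and
\[
D=D_u,\qquad\rho=K/n\to0,\qquad L=\log(1/\rho).
\]
Define a continuous, strictly decreasing function on $(0,1)$ by
\[
\zeta(r)=1-2r\quad\text{for }r\le\tfrac13,\qquad\zeta(r)=\frac{(1-r)^2}{4r}\quad\text{for }r\ge\tfrac13.
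\]

\begin{lemma}\label{lmm:sparse}
\begin{enumerate}
\item[(a)] If $K/L\to\infty$ and $\eta>0$ is fixed, then $D(a)=(1+o(1))\frac{K^2}{2n}(e^a-1)$ uniformly for $0<a\le(\frac23-\eta)L$.
\item[(b)] For fixed $r\in(0,1)$, $D(2rL)=K\rho^{\zeta(r)+o(1)}$.
\item[(c)] For all $a$, $D'(a)\le K/2$ and $D(a)\ge Ka/2-K(L+1)$. Moreover $D(2L)=o(KL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a scalar $Z$ put
\[
\Lambda=e^{\sqrt aZ-a/2},\qquad X=\rho(\Lambda-1),\qquad f(x)=(1+x)\log(1+x)-x.
\]
Each coordinate of $Y=\sqrt a\,u+Z$ has relative entropy $d=\E f(X)$ from $\cN(0,1)$. We first show that for $\rho\le\frac12$,
\begin{equation}\label{eq:iid}
nd\le D(a)\le nd\Big(1+\frac{4(1+\log n)}K\Big).
\end{equation}

The difference $D(a)-nd$ is the relative entropy of $Y$ from the product of its marginals. Given $Y_1,\dots,Y_{i-1}$, the law of $Y_i$ is a mixture of $\cN(\sqrt a,1)$ and $\cN(0,1)$ with some weight $\rho_i$ on the first component. This weight is the conditional mean of the average of $u_i,\dots,u_n$. These variables are negatively correlated, so $\E(\rho_i-\rho)^2\le\rho/(n-i+1)$. The chain rule and the bound $\KL\le\chi^2$ give
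\[
D(a)-nd\le\sum_{i=1}^n\frac{\E(\rho_i-\rho)^2}{\rho^2}\;\E\frac{X^2}{1+X}.
\]
For $x\ge-\frac12$ we have $f(x)\ge x^2/(2+2x/3)\ge x^2/(4+4x)$. So the last expectation is at most $4d$, which proves \eqref{eq:iid}. The factor in parentheses in \eqref{eq:iid} is always $O(L)=\rho^{-o(1)}$. It tends to one if $K/L\to\infty$. It therefore suffices to estimate $d$.

(a) For $x\ge-\rho$ and $\gamma\in(0,1]$,
\[
\frac{x^2}2-x_+^{2+\gamma}\le f(x)\le\frac{x^2}{2(1-\rho)}.
\]
Also $\E X^2=\rho^2(e^a-1)$. If $a\le1$, take $\gamma=1$ and use $\E|X|^3\le C\rho^3a$. If $1\le a\le(\frac23-\eta)L$, take $\gamma=\eta$ and use
\[
\E X_+^{2+\gamma}\le\rho^{2+\gamma}\,\E\Lambda^{2+\gamma}=\rho^2e^a\exp\Big(\gamma\Big(\frac{(3+\gamma)a}2-L\Big)\Big)=o(\rho^2e^a).
\]
In both cases $d=(1+o(1))\rho^2(e^a-1)/2$.

(b) For $r<\frac13$ the claim follows from the last estimate of $d$. Let $r\ge\frac13$, $a=2rL$ and $\gamma=(1-r)/(2r)\in(0,1]$. Write
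\[
d=(1-\rho)\,\E\log(1+X)+\rho\,\E[\Lambda\log(1+X)].
\]
The first term is at most $0$ by Jensen's inequality. Since $\log(1+X)\le(\rho\Lambda)^\gamma/\gamma$,
\[
d\le\gamma^{-1}\rho^{1+\gamma}e^{\gamma(1+\gamma)a/2}=\gamma^{-1}\rho^{1+\zeta(r)}.
\]
Conversely, $f\ge0$, and $f(x)\ge(1+x)/6$ for $x\ge1$. Hence
\[
d\ge\frac\rho6\,\E\big[\Lambda\one_{\{\Lambda\ge2/\rho\}}\big]=\frac\rho6\,\Prob\Big\{Z\ge\frac{L+\log2-a/2}{\sqrt a}\Big\}=\rho^{1+\zeta(r)+o(1)}.
\]

(c) The first two claims follow from $\|u\|^2=K$ and $H(u)\le K(L+1)$. For each $r<1$, part (b) then gives $D(2L)\le D(2rL)+(1-r)KL=(1-r+o(1))KL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $(n,K)=(n_1,K_1)$, and let $x\to\infty$ be any sequence. Let $y_{\rm w}$ and $y_{\rm v}$ solve $D(y_{\rm w})=x$ and $y_{\rm v}D'(y_{\rm v})=x$. We show that $y_{\rm w}\sim\phi_{\rm w}(x)$ and $y_{\rm v}\sim\phi_{\rm v}(x)$.

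Convexity gives
\begin{equation}\label{eq:sandwich}
D(y)\le yD'(y)\le D((1+\epsilon)y)/\epsilon.
\end{equation}
Call $y$ a \emph{jump} if $D((1-\epsilon)y)=o(x)$ and eventually $D((1+\epsilon)y)\ge x$, for every small fixed $\epsilon>0$. By \eqref{eq:sandwich}, both roots are asymptotic to any jump. Pass to a subsequence along which $\max\{0,\log(K/x)\}/L\to\theta\in[0,\infty]$.

\emph{Case $0<\theta\le\frac13$.} Here $x=K\rho^{\theta+o(1)}$. The solution of $\zeta(r)=\theta$ is $r=(\sqrt{1+\theta}-\sqrt\theta)^2$. By Lemma~\ref{lmm:sparse}(b), $2rL$ is a jump. Both $\phi_{\rm w}(x)$ and $\phi_{\rm v}(x)$ are asymptotic to $2rL$. When $\theta=\frac13$, this holds in either of the two adjacent ranges.

\emph{Case $\theta>\frac13$.} Here $x$ lies in the third range, and $K\ge xe^{L/3}$, so Lemma~\ref{lmm:sparse}(a) applies. Put $z=2nx/K^2$. For some $\eta>0$ we have $z\le e^{(2/3-2\eta)L}$, and
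\[
D(y)/x=(1+o(1))(e^y-1)/z\qquad\text{for }0<y\le(\tfrac23-\eta)L.
\]
If $z\to\infty$, then $\log z$ is a jump, and both formulas are asymptotic to $\log z$.

Otherwise we may assume $z\to z_0<\infty$. The convex functions $s\mapsto D(sz)/x$ converge to $(e^{sz_0}-1)/z_0$, read as $s$ if $z_0=0$. Their derivatives therefore converge to $e^{sz_0}$. So $y_{\rm w}/z$ and $y_{\rm v}/z$ converge to the solutions of $(e^{sz_0}-1)/z_0=1$ and $se^{sz_0}=1$. These are also the limits of $\phi_{\rm w}(x)/z$ and $\phi_{\rm v}(x)/z$.

\emph{Case $\theta=0$.} Here $\phi_{\rm w}(x)\sim2L+2x/K$ and $\phi_{\rm v}(x)\sim\max\{2L,2x/K\}$. Since $x\ge K\rho^{o(1)}$, Lemma~\ref{lmm:sparse}(b) gives $D(2rL)=o(x)$ for each $r<1$. Lemma~\ref{lmm:sparse}(c) then gives
\[
2rL+(2-o(1))\frac xK\le y_{\rm w}\le2(L+1)+\frac{2x}K,
\]
which settles $y_{\rm w}$. Next, $y_{\rm v}\ge(2-o(1))L$ by \eqref{eq:sandwich}, and $y_{\rm v}\ge2x/K$ because $D'\le K/2$. Finally, for each fixed $\epsilon>0$, Lemma~\ref{lmm:sparse}(c) gives
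\[
D'((2+\epsilon)L)\ge\frac{D((2+\epsilon)L)-D(2L)}{\epsilon L}\ge(1-o(1))\frac K2.
\]
Hence $y_{\rm v}\le(1+\epsilon)\max\{2L,2x/K\}$ eventually.
\end{proof}

\appendix
\section{The dependence on the rank is optimal}\label{app:rank}

Let $U$ and $V$ be independent Haar orthogonal $k\times k$ matrices. A Haar matrix $O$ satisfies $\E e^{\ip AO}\le e^{c_0\|A\|^2/k}$ for an absolute constant $c_0$. To see this, write a Gaussian matrix as $Z=O|Z|$ with independent factors. Then $\E|Z|$ is a multiple of the identity of order $\sqrt k$, and the bound follows from Jensen's inequality.

Since $\KL\le\log(1+\chi^2)$, we obtain
\[
D_U(A)=D_V(A)\le\log\E e^{\ip AO}\le c_0\|A\|^2/k.
\]
Taking $A=kP/(4c_0)$ gives $D_U^*(P)\ge k\|P\|^2/(16c_0)$. Hence $\Phi(t)=0$ for $t\le k/(4c_0)$.

On the other hand, $\|\sqrt t\,UV^\top\|^2=tk$. The capacity of the Gaussian channel bounds the mutual information by $\frac{k^2}2\log(1+t/k)$, so
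\[
F(t)\ge\frac{k^2}2\Big(\frac tk-\log\Big(1+\frac tk\Big)\Big).
\]
At $t=k/(8c_0)$ we get $\Phi(2t)=0$ and $F(t)=\Omega(k^2)$. Thus the additive term in \eqref{eq:main} cannot be $o(k^2)$, even for $\epsilon=1$.

\begin{thebibliography}{99}\small
\bibitem{ALMKZ} B.~Aubin, B.~Loureiro, A.~Maillard, F.~Krzakala, and L.~Zdeborov\'a. The spiked matrix model with generative priors. \emph{NeurIPS}, 2019.
\bibitem{Aus} T.~Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.}, 47, 2019.
\bibitem{BKR} J.~Barbier, J.~Ko, and A.~A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
\bibitem{BMR} J.~Barbier, N.~Macris, and C.~Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. \emph{NeurIPS}, 2020.
\bibitem{BIS} C.~Butucea, Y.~I. Ingster, and I.~A. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM Probab. Stat.}, 19, 2015.
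\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, and J.~Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue}, 5, 2022.
\bibitem{DJ} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem{HWXinfo} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. arXiv:1510.09219, 2015; \emph{J. Mach. Learn. Res.}, 18, 2018. Numbering refers to the arXiv version.
\bibitem{Ing} Y.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem{LM} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 173, 2019.
\bibitem{LKZ} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.
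\bibitem{Mio} L.~Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
\bibitem{MW} A.~Montanari and Y.~Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488.
\bibitem{NZ} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}, 2020.
\bibitem{PP} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 55, 2009.
\bibitem{Ree} G.~Reeves. Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.
\bibitem{RPD} G.~Reeves, H.~D. Pfister, and A.~Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{IEEE ISIT}, 2018.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
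\end{thebibliography}

\end{document}
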